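\documentclass[a4paper,final]{llncs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\Nat}{\mathbb{N}}
\newcommand{\aut}[1]{\mathbb{#1}}
\newcommand{\ins}[1]{\mathsf{#1}\;}
\newcommand{\pr}[1]{\mathsf{#1}}
\newcommand{\go}{\mathrm{go}}
\newcommand{\allD}{\forall^{\pr D}}

\title{Two Registers and Two Variables Suffice for Predicate
  Intuitionistic~Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
  Zielenkiewicz and Schubert reduced provability in intuitionistic
  first-order logic to non-emptiness of Arcadian automata. Their
  automata are alternating, and the number of registers grows with the
  formula. We show that two registers and no alternation suffice, and
  that accepting runs can be put in a polynomial-time bijection with
  normal proofs. We also give a converse reduction. It produces formulas
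  with two variables, one unary predicate, implication and just one
  kind of quantifier, which may be either $\forall$ or $\exists$. It
  follows that every fragment given by a set of connectives, a number
  of variables and a relational signature is either decidable or
  polynomial-time equivalent to non-emptiness of the automata, and we
  say which case holds for each fragment. The same construction shows
  that inhabitation in System~F is undecidable for closed types written
  with two type variables.
\end{abstract}

\section{Introduction}

A machine model of proof search separates the resources that the search
consumes, so that one can ask which of them are really needed. For
intuitionistic first-order logic such a model was proposed by
Zielenkiewicz and Schubert \cite{ZS}. Their \emph{Arcadian automata}
keep eigenvariables in registers and assumptions in a store. The store
can only grow, and it can be tested for the presence of a fact but not
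for its absence. Their main theorem turns a formula into an automaton
that is non-empty exactly when the formula is provable. This automaton
has registers for all the quantifiers of the formula and branches
universally at inference rules with several premises. No translation
from arbitrary automata back to formulas is given there. Later,
Zielenkiewicz \cite{Z21} related the number of eigenvariables in a run
to the size of small models.

A converse translation is the more informative the smaller the fragment
in which it lands. Here the question meets a long series of
undecidability results. Maslov, Mints and Orevkov \cite{MMO} proved that
the logic is undecidable with one unary predicate. L\"ob \cite{Lob}
obtained this with $\forall$ and $\to$ only, along with undecidability
of the second-order propositional calculus; see also Pistone and
Tranchini \cite{PT}. Schubert, Urzyczyn and Zdanowski \cite{SUZ} showed
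that monadic formulas over $\forall$ and $\to$ are undecidable already
at the level $\Delta_2$ of the Mints hierarchy. Fujita et al
\cite{FSUZ} proved undecidability for $\exists$ and $\to$ in
second-order propositional logic with free variables. These results do
not limit the number of variables to two.

The two-variable fragment was shown undecidable by Kontchakov, Kurucz
and Zakharyaschev \cite{KKZ}. The strongest results of this kind that we
know are due to Rybakov and Shkatov \cite{RS}, who need only two
variables and one unary predicate, and to Rybakov \cite{Ryb}, who adds
recursive inseparability from refutability in finite frames. Both
concern formulas without $\bot$, but with $\land,\lor,\to,\forall$ and
$\exists$. The encoding in \cite{RS} adapts a propositional technique
that simulates many atoms by formulas in two atoms. This technique is
not available when implication is the only connective, since finitely
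many atoms then give only finitely many inequivalent formulas
\cite{Diego}.

We sharpen both sides of the correspondence between logic and automata
(Theorem~\ref{thm:main}).
\begin{itemize}
\item Every formula has an automaton with two registers, at most binary
  facts and no universal branching, whose accepting runs are in a
  polynomial-time bijection with the normal proofs of the formula.
\item With one register, or with at most unary facts, emptiness is
  decidable even in the presence of universal branching.
\item Non-emptiness of arbitrary Arcadian automata reduces in polynomial
  time to provability of formulas with two variables and one unary
  predicate that are built with $\to$ and $\forall$ only. The same holds
  for $\to$ and $\exists$.
\item Among fragments defined by connectives, number of variables and
  signature, these two are the only minimal undecidable ones, up to the
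  choice of the predicate.
\end{itemize}
The formulas also yield recursive inseparability in both fragments and
undecidability of System~F with two type variables. The small automata
have a price. They do not follow a proof rule by rule, as those of
\cite{ZS} do, but verify a computation of a proof checker.

\paragraph{Organisation of the paper}
Section~\ref{sec:preliminaries} collects what we need about the logic,
Turing machines and tilings. Section~\ref{sec:automata} presents the
automata and the two translations, and ends with the main theorem.
Section~\ref{sec:conclusions} lists some remaining questions.

\section{Preliminaries}
\label{sec:preliminaries}

All reductions in this paper are many-one and work in polynomial time.
Two problems are \emph{equivalent} when each of them reduces to the
other.

\subsection{Intuitionistic First-Order Logic}

We use the language and the annotated proof terms of \cite{ZS}. Formulas
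are built from atoms $\pr R(X_1,\ldots,X_n)$, $n\geq0$, by means of
$\land,\lor,\to,\bot,\forall,\exists$. There are no function symbols,
constants or equality, and negation is not primitive. Provability is
preserved when formulas are substituted for predicates.

Let $C\subseteq\{\land,\lor,\to,\bot,\forall,\exists\}$, let
$k\leq\omega$, and let $\sigma$ be a decidable set of predicates. The
\emph{fragment} $\mathcal L(C,k,\sigma)$ consists of the closed formulas
over $\sigma$ that are written with symbols from $C$ and at most $k$
variable names. A name may be bound many times. We fix a unary predicate
$\pr P$ and put
\[
  \mathcal L_\forall=\mathcal L(\{\to,\forall\},2,\{\pr P\}),\qquad
  \mathcal L_\exists=\mathcal L(\{\to,\exists\},2,\{\pr P\}).
\]
The two variables are called $X$ and $Y$. If $\varphi(X)$ has only $X$
free, then $\varphi(Y)$ is obtained by exchanging the two names
everywhere, so that no third name is needed.

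Our Kripke models have a constant domain and finite height. We use only
soundness of the logic for them. A world $u$ \emph{sees} $v$ when
$u\leq v$. The \emph{depth} of $u$ is the largest number of worlds in a
chain with least element $u$, so maximal worlds have depth~1. As the
domain is constant, $u\Vdash\forall X.\varphi(X)$ iff
$u\Vdash\varphi(a)$ for all elements $a$.

For a closed formula $\zeta$ we write
\[
  [\varphi_1,\ldots,\varphi_n]_\zeta \;=\;
  \varphi_1\to\cdots\to\varphi_n\to\zeta .
\]
A world is \emph{$\zeta$-critical} when it is maximal among the worlds
that do not force $\zeta$.

\begin{proposition}
  \label{prop:bracket}
  A world forces $[\varphi_1,\ldots,\varphi_n]_\zeta$ iff it sees no
  $\zeta$-critical world that forces all of
  $\varphi_1,\ldots,\varphi_n$.
\end{proposition}
\begin{proof}
  The formula fails at $u$ iff some $v\geq u$ forces all $\varphi_i$ but
  not $\zeta$. By finite height such a $v$ sees a $\zeta$-critical
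  world, and that world still forces all $\varphi_i$.\qed
\end{proof}
In particular, at a $\zeta$-critical world $[\varphi]_\zeta$ is the
classical negation of $\varphi$, and
$[[\varphi_1,\ldots,\varphi_n]_\zeta]_\zeta$ is the conjunction of the
$\varphi_i$. We use these facts without further reference.

\subsection{Machines and tilings}

Let $\mathcal M$ be a deterministic \emph{linear bounded} machine, i.e.\
a one-tape Turing machine that never moves beyond the two endmarkers
around its input. We assume that the initial state is not accepting and
that a halting configuration repeats forever. A configuration on input
$x$ is a word of length $|x|+2$ in which one letter also carries the
state. Write the computation as
$z_0z_1\cdots=\#C_0\#C_1\cdots$ and let $m=|x|+3$. There is a function
$\delta$, which depends only on $\mathcal M$, such that
\begin{equation}
  \label{eq:local}
  z_i=\delta(z_{i-m-1},z_{i-m},z_{i-m+1})\qquad\mbox{for } i>m .
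\end{equation}
A letter is \emph{accepting} when it carries the accepting state. If
$\mathcal M$ accepts $x$, then the \emph{trace} of $x$ is the prefix of
$z_0z_1\cdots$ that ends with the first accepting letter.

A \emph{tiling system} $\mathcal T$ consists of tiles $1,\ldots,s$, a
set $E_0$ of tiles and two binary relations $E_{\pr H},E_{\pr U}$ on
tiles. A \emph{grid} is either $\Nat\times\Nat$ or a finite torus
$\mathbb Z_p\times\mathbb Z_q$. A \emph{tiling} of a grid $G$ is a map
$\tau$ from $G$ to tiles such that $\tau(0,0)\in E_0$ and, for all
$a\in G$,
\[
  \langle\tau(a),\tau(a+(1,0))\rangle\in E_{\pr H},\qquad
  \langle\tau(a),\tau(a+(0,1))\rangle\in E_{\pr U}.
\]
We call $\mathcal T$ \emph{unsolvable} when it has no tiling of
$\Nat\times\Nat$. The first part of the next theorem is Wang's encoding
of configurations by rows, with the input spelled out by linearly many
additional tiles. The second is due to Gurevich and Koryakov, and holds
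even when $E_0$ contains all the tiles. See \cite[Section~3.1 and
Appendix~A]{BGG}.

\begin{theorem}[Tilings]
  \label{thm:tilings}
  \begin{enumerate}
  \item Every recursively enumerable set reduces to the set of
    unsolvable tiling systems.
  \item The unsolvable systems and the systems that tile a torus are
    recursively inseparable.
  \end{enumerate}
\end{theorem}

\section{Arcadian Automata}
\label{sec:automata}

In \cite{ZS} an automaton is organised around a finite tree. Nodes act
as registers, which are interpreted by two valuations, and a node $\rho$
also acts as a relation symbol with arguments $\mathrm{fv}(\rho)$. Since
we want to count these resources, we name them directly. We absorb the
current node into the state and split the seven original instructions
into elementary steps. Our statements refer to this presentation. The
translation from automata to formulas applies verbatim to the original
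one too, because it needs only that non-emptiness is recursively
enumerable.

An \emph{Arcadian automaton} $\aut A$ consists of
\begin{itemize}
\item a finite set of states, each of them \emph{existential} or
  \emph{universal}, with an initial state $q^0$;
\item a finite set of \emph{registers};
\item a finite set of \emph{store symbols}, each with an arity;
\item for every state, a finite set of instructions available in it.
\end{itemize}

\paragraph{Operational semantics of the automaton.}
An \emph{instantaneous description} (ID) has the form
$\langle q,w,S,V\rangle$. Here $q$ is a state, the \emph{working domain}
$V$ is a non-empty finite initial segment of $\Nat$, and $w$ maps
registers to $V$. The \emph{store} $S$ is a set of facts
$\pr R(a_1,\ldots,a_n)$ with $a_i\in V$. Initially $q=q^0$, $V=\{0\}$
and $S=\emptyset$. Every instruction names the next state and performs
one of the following actions, where $X,Y,X_i$ range over registers.
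\begin{enumerate}
\item $\mathsf{jmp}$ changes nothing else.
\item $\ins{new}X$ adds the least unused number to $V$ and puts it in
  $X$.
\item $\ins{load}X$ puts any element of $V$ in $X$.
\item $\ins{copy}X,Y$ puts $w(Y)$ in $X$.
\item $\ins{store}\pr R(X_1,\ldots,X_n)$ adds the fact
  $\pr R(w(X_1),\ldots,w(X_n))$ to $S$.
\item $\ins{check}\pr R(X_1,\ldots,X_n)$ can be executed only when that
  fact is in $S$.
\end{enumerate}

An \emph{accepting run} is a finite tree of IDs. A node with an
existential state has one child, which is a result of some available
instruction. A node with a universal state has one child for each
available instruction, which is a result of that instruction. The
automaton is \emph{non-empty} when it has an accepting run from the
initial ID. It is \emph{nondeterministic} when universal states have no
instructions. Such states then merely signal acceptance, and runs are
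sequences.

The automata are monotone in the following sense. A
\emph{homomorphism} from $\langle q,w,S,V\rangle$ to
$\langle q,w',S',V'\rangle$ is a map $h:V\to V'$ with $h\circ w=w'$ and
$h(S)\subseteq S'$.

\begin{proposition}
  \label{prop:hom}
  If there is a homomorphism from an ID $I$ to an ID $I'$, and $I$ has
  an accepting run, then $I'$ has an accepting run of the same height.
\end{proposition}
\begin{proof}
  By induction on the run, we execute the same instructions from $I'$.
  When $a$ is loaded, we load $h(a)$. After $\mathsf{new}$ we extend $h$
  so that it maps the new element to the new element. Checks succeed
  since $h(S)\subseteq S'$. In every case the resulting IDs are again
  related by a homomorphism.\qed
\end{proof}

\begin{proposition}
  \label{prop:decidable}
  Emptiness is decidable for automata with one register, and for
  automata whose store symbols have arity at most one.
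\end{proposition}
\begin{proof}
  In both cases we need only consider IDs in which every fact mentions
  at most one element. The \emph{type} of $a\in V$ is the set of symbols
  $\pr R$ with $\pr R(a,\ldots,a)\in S$. The \emph{profile} of an ID
  records the state, the nullary facts, which registers hold equal
  values, the types of these values, and the set of types realised in
  $V$. The number of profiles has a computable bound $p$.

  Two IDs with the same profile have homomorphisms in both directions:
  map register values to the corresponding register values, and every
  other element to some element of the same type. By
  Proposition~\ref{prop:hom} the least height of an accepting run from
  an ID depends only on its profile. An ID with least height $j+1$ has a
  successor with least height exactly $j$. Hence least heights do not
  exceed $p$, and it is enough to inspect the finitely many runs of
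  height at most $p$.\qed
\end{proof}

\subsection{From formulas to automata}

We call an automaton \emph{simple} when it is nondeterministic, has two
registers $X,Y$, and has store symbols of arity at most two. Such an
automaton needs both registers to follow an edge in the store, so it
cannot remember where a walk began. A mark left at the starting point
can never be erased. Nevertheless, the automaton can verify that two
permutations commute, and this is enough to lay out a computation. The
automata below do not use $\mathsf{copy}$, and they apply each store
symbol to one fixed list of registers, as in \cite{ZS}.

\begin{lemma}
  \label{lem:machine}
  Fix a deterministic linear bounded machine $\mathcal M$. From a word
  $y$ one can compute in polynomial time a simple automaton whose
  accepting runs are in bijection with the traces of those accepted
  inputs that begin with $y$. Given $y$, the bijection and its inverse
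  are computable in polynomial time.
\end{lemma}
\begin{proof}
  Let $\#_0,\#_1$ be two new copies of $\#$. A \emph{candidate} is a
  word
  \[
    c_0\cdots c_{n-1}=\#_0\,C\,\#_1\,z,
  \]
  where $C$ is the initial configuration for an input that begins with
  $y$, and $z$ is a word over the alphabet of traces whose last letter,
  and no other, is accepting. Candidates are recognised by a
  deterministic finite automaton with $O(|y|+1)$ states. Let $m$ be the
  position of $\#_1$, and read $\#_0,\#_1$ as $\#$. By induction on
  positions, a candidate is a trace iff it satisfies (\ref{eq:local})
  for $m<i<n$. Our automaton works in five phases. Indices are taken
  modulo $n$.

  \emph{Phase 1: a labelled cycle.} The control guesses a candidate
  letter by letter, running the finite automaton along the way. For the
  letter $c_i$ it executes
  \[
    \begin{array}{l}
    \ins{new}X;\quad \ins{store}\pr N(X,Y);\quad
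    \ins{store}\pr L_{c_i}(X);\\
    \ins{new}Y;\quad \ins{store}\pr I(X,Y);\quad \ins{store}\pr B(Y),
    \end{array}
  \]
  omitting the second instruction when $i=0$. After the last letter it
  executes $\ins{load}X$; $\ins{check}\pr L_{\#_0}(X)$;
  $\ins{store}\pr N(X,Y)$. Let $a_i,b_i$ be the two elements created for
  $c_i$. The store now consists of the facts
  \[
    \pr L_{c_i}(a_i),\quad \pr I(a_i,b_i),\quad \pr N(a_{i+1},b_i),
    \quad \pr B(b_i)\qquad(0\leq i<n).
  \]
  Facts with these symbols are never stored again.

  We say that the automaton is \emph{at $i$} when $X$ holds $a_i$. It
  can then read $c_i$, because exactly one of the instructions
  $\ins{check}\pr L_c(X)$ can be executed. In particular it can tell
  whether $i$ is $0$, $m$ or $n-1$. It moves by means of the sequence
  \[
    \go(\pr R,\pr R'):\qquad
    \ins{load}Y;\quad\ins{check}\pr R(X,Y);\quad
    \ins{load}X;\quad\ins{check}\pr R'(X,Y).
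  \]
  From $i$, the sequence $\go(\pr I,\pr N)$ has exactly one successful
  execution, which ends at $i+1$. Likewise $\go(\pr N,\pr I)$ leads to
  $i-1$.

  \emph{Phase 2: a function.} The automaton goes round the cycle once.
  At every position it executes $\ins{load}Y$; $\ins{check}\pr B(Y)$;
  $\ins{store}\pr J(X,Y)$. The symbol $\pr J$ is not stored later. Hence
  the $\pr J$-facts are exactly $\pr J(a_i,b_{f(i)})$ for some function
  $f:\mathbb Z_n\to\mathbb Z_n$, and every function can be obtained.

  \emph{Phase 3: the function is a permutation.} In another round the
  automaton executes at every position $i$
  \[
    \go(\pr I,\pr J);\quad\ins{load}X;\quad\ins{check}\pr I(X,Y).
  \]
  This is possible iff $i$ is a value of $f$. It ends at $i$ again,
  since $Y$ still holds $b_i$. Thus the phase succeeds iff $f$ is onto,
  i.e.\ a permutation. From now on $\go(\pr J,\pr I)$ leads from $i$ to
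  $f(i)$ and $\go(\pr I,\pr J)$ leads from $i$ to $f^{-1}(i)$, each in
  exactly one way.

  \emph{Phase 4: the permutation is a rotation.} Consider the
  permutation $\theta(i)=f^{-1}(f(i)+1)$, which the automaton can apply
  in three moves. It marks position $0$ by $\ins{store}\pr M(X)$. Then
  it repeats the following step until a step ends at $n-1$:
  \begin{quote}
    apply $\theta$; move by $-1$; $\ins{check}\pr M(X)$; move by $+1$;
    $\ins{store}\pr M(X)$.
  \end{quote}
  We claim that after $i$ successful steps the automaton is at $i$, the
  marked positions are $0,\ldots,i$, and $\theta(j)=j+1$ for all $j<i$.
  This is true for $i=0$. Suppose it is true for some $i<n-1$. The next
  check succeeds iff $\theta(i)\in\{1,\ldots,i+1\}$. The values
  $1,\ldots,i$ are already taken at $0,\ldots,i-1$, and $\theta$ is
  injective. So the check succeeds iff $\theta(i)=i+1$, which proves the
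  claim. Consequently, the phase succeeds iff $f(i+1)=f(i)+1$ for all
  $i<n-1$, that is, iff $f(i)=f(0)+i$ for all $i$.

  \emph{Phase 5: the computation.} The automaton moves to $0$, applies
  $f$, and checks that it reads $\#_1$. This succeeds iff $f(i)=i+m$ for
  all $i$. It then visits $i=m+1,\ldots,n-1$. At each of these positions
  it applies $f^{-1}$, reads $c_{i-m-1},c_{i-m},c_{i-m+1}$ into the
  control, returns to $i-m$, applies $f$, and checks that $c_i$ is the
  letter prescribed by (\ref{eq:local}). After that it accepts.

  A candidate therefore extends to an accepting run iff it is a trace.
  This run is unique. Indeed, the choices of Phase~2 must define
  $f(i)=i+m$, and every other $\mathsf{load}$ is followed by a check
  that just one value passes. The run has $O(n)$ steps, which can be
  written down from the trace, and the trace can be read off Phase~1.
  The control of Phases 2--5 depends only on $\mathcal M$.\qed
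\end{proof}

\paragraph{Example.}
Let $n=6$ and suppose that Phase~2 has chosen the transposition $f$ of
$2$ and $3$. Phase~3 succeeds. In Phase~4 we have $\theta(0)=1$, so
position $1$ is marked. Next $\theta(1)=f^{-1}(2)=3$, and the run is
stuck because position $2$ has no mark. The automaton never compares a
position with a remembered one. The order in which the marks appear does
this for it.

\medskip
We code proof terms as words, using de Bruijn indices for bound
variables, so that every $\alpha$-equivalence class has exactly one
code.

\begin{lemma}
  \label{lem:proofs}
  From a closed formula $\varphi$ one can compute in polynomial time a
  simple automaton $\aut A_\varphi$ whose accepting runs are in
  bijection with the normal proofs of $\varphi$. Given $\varphi$, the
  bijection and its inverse are computable in polynomial time.
\end{lemma}
\begin{proof}
  Proof terms carry type annotations, so it is decidable in polynomial
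  time whether a word $\pi$ codes a normal proof of $\varphi$. Choose a
  sufficiently large polynomial $p$. Then some deterministic linear
  bounded machine $\mathcal M$ works in polynomial time and accepts
  exactly the words
  \[
    \varphi\,\$\,\pi\,\$\,0^{p(|\varphi|+|\pi|)}
  \]
  in which $\pi$ codes a normal proof of $\varphi$. It verifies the
  length of the padding and uses the padding as work space. Every normal
  proof gives exactly one such word, and its trace is computable in
  polynomial time. Apply Lemma~\ref{lem:machine} with
  $y=\varphi\,\$$.\qed
\end{proof}

\subsection{From automata to formulas}

Non-emptiness of Arcadian automata is recursively enumerable, so by
Theorem~\ref{thm:tilings} it is enough to translate tiling systems. We
first do this with many predicates. Then we define these predicates in
terms of $\pr P$, once with $\forall$ and once with $\exists$.

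\paragraph{A formula with many predicates.}
Fix a tiling system $\mathcal T$. We use nullary predicates
$\pr g,\pr e$, unary predicates
$\pr D,\pr O,\pr M,\pr T_1,\ldots,\pr T_s$, and binary predicates
$\pr H,\pr U$. We write $\allD X.\psi$ for
$\forall X.(\pr D(X)\to\psi)$ and put
\[
  \nu(X)=\allD Y.\bigl(\pr H(Y,X)\to\allD X.\bigl(\pr U(Y,X)\to
  \allD Y.[\pr H(X,Y),\pr M(Y)]_{\pr e}\bigr)\bigr).
\]
Informally, $\nu(X)$ denies that one reaches a marked point from $X$ by
going left, up and right. Let $\Gamma$ be the following list of
formulas, in which $\pr R$ ranges over $\pr H,\pr U$.
\[
\begin{array}{l@{\quad}l@{\quad}l}
  \mathrm{(A1)} & [\allD X.[\pr O(X)]_{\pr g}]_{\pr g}\\[0.5ex]
  \mathrm{(A2)} & \allD X.[\allD Y.[\pr R(X,Y)]_{\pr g}]_{\pr g}\\[0.5ex]
  \mathrm{(A3)} & \allD X.[[\pr T_1(X)]_{\pr g},\ldots,
                  [\pr T_s(X)]_{\pr g}]_{\pr g}\\[0.5ex]
  \mathrm{(A4)} & \allD X.[\pr O(X),\pr T_i(X)]_{\pr g}
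                & \mbox{for } i\notin E_0\\[0.5ex]
  \mathrm{(A5)} & \allD X.\allD Y.[\pr R(X,Y),\pr T_i(X),\pr T_j(Y)]_{\pr g}
                & \mbox{for } \langle i,j\rangle\notin E_{\pr R}\\[0.5ex]
  \mathrm{(A6)} & \allD X.\allD Y.[\,[\pr M(Y),\nu(X)]_{\pr e},\,
                  [\pr U(X,Y)]_{\pr g}]_{\pr g}
\end{array}
\]
We define $\Phi=[\Gamma]_{\pr g}$. The formula (A6) closes a square with
the help of a mark that is placed in a later world. This idea comes from
\cite{KKZ}.

\begin{lemma}
  \label{lem:provable}
  If $\mathcal T$ is unsolvable, then $\Phi$ is provable.
\end{lemma}
\begin{proof}
  Call a finite set $\Delta$ of atoms \emph{consistent} when
  $\Gamma,\Delta\nvdash\pr g$. Suppose that $\Phi$ is not provable. By
  (A1) the set $\{\pr D(a),\pr O(a)\}$ is consistent for any variable
  $a$. A consistent set $\Delta$ stays consistent under the following
  extensions.
  \begin{enumerate}
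  \item[(a)] If $\pr D(a)\in\Delta$ and $b$ is fresh, add $\pr D(b)$ and
    $\pr R(a,b)$, for either choice of $\pr R\in\{\pr H,\pr U\}$.
  \item[(b)] If $\pr D(a)\in\Delta$, add $\pr T_i(a)$ for a suitable
    $i$.
  \item[(c)] If $\Delta$ contains $\pr H(c,a),\pr U(c,c'),\pr H(c',b)$
    and the $\pr D$-atoms of these four variables, add $\pr U(a,b)$.
  \end{enumerate}
  Otherwise we could discharge the added atoms and derive $\pr g$ from
  $\Gamma,\Delta$ by (A2), (A3) or (A6), respectively. In case (c) we
  also use $\Delta\vdash[\pr M(b),\nu(a)]_{\pr e}$, which follows by
  instantiating the quantifiers of $\nu(a)$ with $c,c',b$.

  Start with $\{\pr D(a_{0,0}),\pr O(a_{0,0})\}$ and introduce variables
  $a_{i,j}$ in order of increasing $i+j$. Rule (a) gives $a_{0,j+1}$
  with $\pr U(a_{0,j},a_{0,j+1})$, and $a_{i+1,j}$ with
  $\pr H(a_{i,j},a_{i+1,j})$. In the latter case, if $j>0$, rule (c) with
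  $c=a_{i,j-1}$ and $c'=a_{i,j}$ adds $\pr U(a_{i+1,j-1},a_{i+1,j})$.
  Rule (b) gives every variable a tile. All the sets in this sequence
  are consistent, so by (A4) and (A5) the chosen tiles form a tiling of
  $\Nat\times\Nat$.\qed
\end{proof}

Now suppose that $\tau$ is a tiling of a grid $G$. The \emph{base model}
$\mathcal B$ has domain $G$, a root $r$, and a maximal world $r_b>r$ for
each $b\in G$. In all worlds $\pr D$ holds of every element, $\pr O$
holds of $(0,0)$ only, $\pr T_i$ is $\tau^{-1}(i)$, and $\pr H,\pr U$
are the graphs of $a\mapsto a+(1,0)$ and $a\mapsto a+(0,1)$. The atom
$\pr M(b)$ holds at $r_b$ only. The atom $\pr g$ holds at all worlds
except $r$, and $\pr e$ holds nowhere.

\begin{lemma}
  \label{lem:base}
  In $\mathcal B$ we have $r\nVdash\Phi$.
\end{lemma}
\begin{proof}
  The root is $\pr g$-critical, so the brackets $[\ldots]_{\pr g}$ are
  read classically there. Hence $r$ forces (A1)--(A5). For (A6) let
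  $r\Vdash[\pr M(b),\nu(a)]_{\pr e}$. Then $r_b\nVdash\nu(a)$, so there
  are $c,c',b'$ such that $r_b$ forces $\pr H(c,a)$, $\pr U(c,c')$,
  $\pr H(c',b')$ and $\pr M(b')$. Thus $b=b'=c+(1,1)=a+(0,1)$, and
  $r\Vdash\pr U(a,b)$. So $r$ forces $\Gamma$ but not $\pr g$.\qed
\end{proof}

\paragraph{Eliminating the predicates.}
Let $\pr R_1,\ldots,\pr R_n$ list the predicates of $\Phi$ other than
$\pr g,\pr e,\pr D$. We treat all of them as binary. A unary atom
$\pr R_i(X)$ is read as $\pr R_i(X,X)$, and such a predicate is false in
$\mathcal B$ on pairs of distinct elements. The formula $\Phi$ is
generated by the grammar
\begin{equation}
  \label{eq:grammar}
  \psi::=\pr g\mid\pr e\mid\pr R_i(Z,Z')\to\psi\mid\psi\to\psi\mid
  \allD Z.\psi\qquad(Z,Z'\in\{X,Y\}).
\end{equation}
The rightmost atom of such a formula is $\pr g$ or $\pr e$. We call it
the \emph{target}. Every formula follows from its target.

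Let $*$ substitute closed formulas for $\pr g,\pr e$, and formulas
$\pr D^*(X)$ and $\pr R_i^*(X,Y)$ for the other predicates. Consider a
model $\mathcal K$ whose domain includes $G$ and whose order contains
that of $\mathcal B$ as an induced suborder. The worlds of $\mathcal B$
are its \emph{base worlds}. We say that $\mathcal K$ \emph{represents}
$\mathcal B$ when
\begin{enumerate}
\item[(R1)] all other worlds force $\pr g^*$ and $\pr e^*$;
\item[(R2)] at base worlds, $\pr g^*$, $\pr e^*$ and $\pr R_i^*(a,b)$ for
  $a,b\in G$ are forced exactly where $\pr g$, $\pr e$ and
  $\pr R_i(a,b)$ are forced in $\mathcal B$;
\item[(R3)] a base world forces $\pr D^*(d)$ iff $d\in G$.
\end{enumerate}

\begin{lemma}
  \label{lem:transfer}
  If $\mathcal K$ represents $\mathcal B$, then $r\nVdash\Phi^*$ in
  $\mathcal K$.
\end{lemma}
\begin{proof}
  We show by induction on (\ref{eq:grammar}), for parameters from $G$,
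  that a base world forces $\psi^*$ in $\mathcal K$ iff it forces $\psi$
  in $\mathcal B$. For $\pr g$ and $\pr e$ this is (R2). By (R1) every
  $\psi^*$ is forced outside the base worlds, whatever its parameters.
  Hence the forcing clause for an implication with conclusion $\psi^*$
  needs to be checked at base worlds only. There the premise is covered
  by (R2) or by the induction hypothesis. For the same reason a base
  world $u$ forces $\forall Z.(\pr D^*(Z)\to\psi^*(Z))$ iff every base
  world $v\geq u$ forces $\psi^*(d)$ for all $d$ with
  $v\Vdash\pr D^*(d)$. By (R3) these are exactly the elements of $G$.
  This completes the induction, and Lemma~\ref{lem:base} gives the
  claim.\qed
\end{proof}

Both substitutions below follow Kripke's idea \cite{Kripke}, also used
in \cite{RS}, of recording a binary relation in additional worlds. What
we have to supply is a way to tell arbitrarily many kinds of such worlds
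apart with the few symbols at our disposal.

\paragraph{Implication and the universal quantifier.}
Here worlds are told apart by their depth. A model is \emph{full} when
its domain is the family of all upward closed sets of worlds and
$u\Vdash\pr P(x)$ iff $u\in x$. We use the familiar iterated Peirce
formulas, closing each of them before it enters the next one:
\[
  \chi_1=\forall X.\pr P(X),\qquad
  \chi_{d+1}=\forall X.\bigl(((\pr P(X)\to\chi_d)\to\pr P(X))\to
  \pr P(X)\bigr).
\]

\begin{lemma}
  \label{lem:depth}
  In a full model $\chi_d$ is forced exactly at the worlds of depth less
  than $d$. Hence the $\chi_d$-critical worlds are those of depth $d$.
\end{lemma}
\begin{proof}
  The empty set refutes $\chi_1$ everywhere. Assume the claim for $d$.
  Suppose that a world $v$ of depth at most $d$ forces
  $(\pr P(x)\to\chi_d)\to\pr P(x)$ and that $v\notin x$. All worlds of
  $x$ seen by $v$ have depth less than $d$. So
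  $v\Vdash\pr P(x)\to\chi_d$, and then $v\in x$, a contradiction. Thus
  $\chi_{d+1}$ holds at depth at most $d$.

  For the converse let $x$ be the set of worlds of depth at most $d$. A
  world outside $x$ sees a world of depth exactly $d$, so it does not
  force $\pr P(x)\to\chi_d$. Hence $(\pr P(x)\to\chi_d)\to\pr P(x)$
  holds everywhere, and $\chi_{d+1}$ fails outside $x$.\qed
\end{proof}

\begin{lemma}
  \label{lem:forall}
  From $\mathcal T$ one can compute in polynomial time a formula
  $\Phi_\forall\in\mathcal L_\forall$ with the following properties. If
  $\mathcal T$ is unsolvable, then $\Phi_\forall$ is provable. If
  $\mathcal T$ tiles a grid $G$, then $\Phi_\forall$ is refuted in a full
  model, which is finite when $G$ is.
\end{lemma}
\begin{proof}
  Write $[\ldots]_d$ for $[\ldots]_{\chi_d}$ and let $\ell=n+4$. Put
  \begin{align*}
    \mu_1(X)&=[\pr P(X)]_1,\qquad
    \mu_d(X)=[[\mu_1(X)]_d]_d\quad\mbox{for } d=2,3,\\
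    \eta(X)&=\forall Y.\bigl[\,[[\pr P(X),\pr P(Y)]_1]_\ell,\;
      [[\pr P(X),\mu_1(Y)]_1]_\ell\,\bigr]_\ell,
  \end{align*}
  and define the substitution by
  \begin{align*}
    \pr e^*&=\chi_\ell,\qquad \pr g^*=\chi_{\ell+1},\\
    \pr R_i^*(X,Y)&=\bigl[\,[\mu_2(X)]_{i+3},\;[\mu_3(Y)]_{i+3}\,
      \bigr]_{i+3},\\
    \pr D^*(X)&=\bigl[\bigl[\,[\mu_1(X)]_\ell,\;[[\mu_1(X)]_2]_\ell,\;
      \eta(X)\,\bigr]_\ell\bigr]_\ell .
  \end{align*}
  These formulas have size $O(n)$. The formula $\pr R_i^*$ is an
  implicational combination of formulas with at most one free variable,
  so its instances need no third name either. Thus
  $\Phi_\forall=\Phi^*$ is in $\mathcal L_\forall$. For unsolvable
  $\mathcal T$ it is provable by Lemma~\ref{lem:provable} and closure
  under substitution.

  Given a tiling of $G$, let $\mathcal K$ be the full model on the order
  generated by the following table, where $a,b\in G$ and
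  $1\leq i\leq n$.
  \begin{center}
  \begin{tabular}{l@{\qquad}l@{\qquad}l}
    world & lies below & depth\\
    \hline
    $a$ and $t_1$ & nothing & $1$\\
    $t_j$ for $1<j<\ell$ & $t_{j-1}$ & $j$\\
    $a'$ & $a,\ t_1$ & $2$\\
    $a''$ & $a,\ t_2$ & $3$\\
    $u_{i,a,b}$ & $a',\ b'',\ t_{i+2}$ & $i+3$\\
    $r_b$ & $t_{\ell-1}$ and all $a\in G$ & $\ell$\\
    $r$ & all $r_b$ & $\ell+1$
  \end{tabular}
  \end{center}
  In addition, a base world is put below $u_{i,a,b}$ iff it does not
  force $\pr R_i(a,b)$ in $\mathcal B$. This is compatible with
  transitivity, as atoms are persistent in $\mathcal B$. It does not
  change the depths, as $i+3<\ell$. We identify $a\in G$ with the
  element $\{a\}$ of the domain. By Lemma~\ref{lem:transfer} it remains
  to verify (R1)--(R3).

  Lemma~\ref{lem:depth} gives (R1) and the part of (R2) about $\pr g$
  and $\pr e$. A world fails to force $\mu_1(x)$ iff it sees a maximal
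  world that belongs to $x$. Hence, for $d=2,3$, a world fails to force
  $\mu_d(\{a\})$ iff it sees a world of depth $d$ that sees $a$. The
  worlds of depth $i+3$ are $t_{i+3}$, which sees no point of $G$, and
  the worlds $u_{i,a,b}$. The worlds of depth $2$ above $u_{i,a,b}$ are
  $a'$ and $t_2$, and those of depth $3$ are $b''$ and $t_3$. So
  $u_{i,a,b}$ is the only world of depth $i+3$ at which both
  $\mu_2(\{a\})$ and $\mu_3(\{b\})$ fail. Therefore a base world forces
  $\pr R_i^*(\{a\},\{b\})$ iff it does not see $u_{i,a,b}$. This proves
  (R2).

  For (R3) we evaluate the three components of $\pr D^*(x)$ at a world
  of depth $\ell$, i.e.\ at some $r_b$. This world sees all maximal
  worlds.
  \begin{itemize}
  \item The first component holds iff $x$ contains a maximal world.
  \item The second holds iff $r_b$ sees a world of depth $2$ that sees
    no maximal world of $x$. Every world of depth $2$ sees $t_1$, and
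    $t_2$ sees no other maximal world. So this component holds iff
    $t_1\notin x$.
  \item The third holds iff there is no $y$ for which both $x\cap y$ and
    $x\setminus y$ contain a maximal world, i.e.\ iff $x$ contains at
    most one maximal world.
  \end{itemize}
  Every world outside $G$ sees $t_1$, so an upward closed set without
  $t_1$ is a subset of $G$. The three conditions together thus say that
  $x=\{a\}$ for some $a\in G$. They do not depend on $b$, and every base
  world sees some $r_b$. This gives (R3).\qed
\end{proof}

\paragraph{Implication and the existential quantifier.}
The formulas $\chi_d$ are no longer available. Instead we use the
preorder that $\pr P(X)\to\pr P(Y)$ induces on the individuals, and we
count along it with two variables. A similar count along a binary
relation is used by Rybakov \cite{Ryb}.

\begin{lemma}
  \label{lem:exists}
  From $\mathcal T$ one can compute in polynomial time a formula
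  $\Phi_\exists\in\mathcal L_\exists$ with the following properties. If
  $\mathcal T$ is unsolvable, then $\Phi_\exists$ is provable. If
  $\mathcal T$ tiles a grid $G$, then $\Phi_\exists$ is refuted in a
  model, which is finite when $G$ is.
\end{lemma}
\begin{proof}
  First we remove $\forall$ from $\Phi$. A formula $\psi$ over
  $\to,\forall$ with a nullary target $\pr q$ is provably equivalent to
  $[[\psi]_{\pr q}]_{\pr q}$. Indeed, this holds for $\pr q$ and is
  preserved by adding a premise or a universal quantifier. Therefore
  $\forall Z.\psi$ is equivalent to
  $[\exists Z.[\psi]_{\pr q}]_{\pr q}$, which again ends in $\pr q$.
  Replacing all quantifiers of $\Phi$ in this way gives an equivalent
  formula $\Phi^\circ$ of linear size over $\to,\exists$.

  Let $\zeta=\exists X.\pr P(X)$ and $\ell=3n+3$. In the rest of this
  proof $[\ldots]$ means $[\ldots]_\zeta$. Put
  \[
    \gamma_0(X)=\pr P(X)\to\pr P(X),\qquad
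    \gamma_{j+1}(X)=\exists Y.\bigl[\bigl[\,[\pr P(Y)\to\pr P(X)],\;
    \gamma_j(Y)\,\bigr]\bigr],
  \]
  and define the substitution by
  \begin{align*}
    &\pr e^*=\exists X.[\gamma_{\ell-2}(X)],\qquad
     \pr g^*=\exists X.[\gamma_{\ell-1}(X)],\qquad
     \pr D^*(X)=[\gamma_\ell(X)],\\
    &\pr R_i^*(X,Y)=\bigl[\,\gamma_{3i-2}(X),\;[\gamma_{3i}(X)],\;
      \gamma_{3i-1}(Y),\;[\gamma_{3i+1}(Y)]\,\bigr].
  \end{align*}
  As before, these formulas have size $O(n)$, and
  $\Phi_\exists=(\Phi^\circ)^*$ is in $\mathcal L_\exists$. It is
  equivalent to $\Phi^*$, so it is provable when $\mathcal T$ is
  unsolvable.

  Given a tiling of $G$, take a set $F$ of $\ell+1$ new elements. A
  \emph{ranking} is a map $\rho:G\cup F\to\{0,\ldots,\ell\}$ that sends
  $F$ onto $\{0,\ldots,\ell\}$. For $a,b\in G$ we say that $\rho$
  \emph{denies} $\pr R_i(a,b)$ when
  \[
    \rho(a)\in\{3i-2,3i-1\}\quad\mbox{and}\quad\rho(b)\in\{3i-1,3i\}.
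  \]
  It is \emph{admissible} for a base world $u$ when it denies no atom
  forced at $u$ in $\mathcal B$, and its values on $G$ are at most
  $\ell-1$ if $u=r$, and at most $\ell-2$ otherwise. A ranking admissible
  for $r_b$ is admissible for $r$. A ranking that vanishes on $G$ is
  admissible for all base worlds.

  The model $\mathcal K$ has domain $G\cup F$. Besides the base worlds it
  has a separate chain $\rho_0<\cdots<\rho_\ell$ for every ranking
  $\rho$. The chain lies above exactly those base worlds for which $\rho$
  is admissible. No atom holds at a base world, and
  $\rho_j\Vdash\pr P(d)$ iff $\rho(d)<j$.

  The formula $\zeta$ holds exactly at the worlds $\rho_j$ with $j>0$.
  Every base world lies below some chain, so the $\zeta$-critical worlds
  are exactly the worlds $\rho_0$. We have
  $\rho_0\Vdash\pr P(d')\to\pr P(d)$ iff $\rho(d)\leq\rho(d')$. Hence
  $\rho_0\Vdash\gamma_{j+1}(d)$ iff $\rho_0\Vdash\gamma_j(d')$ for some
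  $d'$ with $\rho(d')<\rho(d)$. Since $\rho$ is onto, induction gives
  \[
    \rho_0\Vdash\gamma_j(d)\quad\mbox{iff}\quad\rho(d)\geq j .
  \]
  An element of rank $0$ is thus a witness for $\pr e^*$ and $\pr g^*$ at
  $\rho_0$, which proves (R1).

  A base world $u$ forces $[\gamma_j(d)]$ iff $\rho(d)<j$ for all $\rho$
  admissible for $u$. The largest value of $\rho(d)$ over these rankings
  is $\ell$ when $d\in F$. When $d\in G$, it is $\ell-1$ for $u=r$ and
  $\ell-2$ for $u\neq r$. These values are attained by giving rank $0$
  to all other points of $G$, because ranks $0$, $\ell-2$ and $\ell-1$
  deny nothing. It follows that $\pr e^*$ fails at all base worlds, that
  $\pr g^*$ fails at $r$ only, and that (R3) holds.

  Finally, $u$ forces $\pr R_i^*(a,b)$ iff no ranking admissible for $u$
  denies $\pr R_i(a,b)$. This is the case by definition when $u$ forces
  $\pr R_i(a,b)$ in $\mathcal B$. Suppose that it does not. If $a\neq b$,
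  put $\rho(a)=3i-2$ and $\rho(b)=3i$. If $a=b$, put $\rho(a)=3i-1$. Give
  rank $0$ to the rest of $G$. Such a ranking denies $\pr R_i(a,b)$ and
  no other atom, so it is admissible for $u$. This completes (R2), and
  Lemma~\ref{lem:transfer} applies.\qed
\end{proof}

\subsection{The equivalence}

Call a fragment $\mathcal L(C,k,\sigma)$ \emph{rich} when $C$ contains
$\to$ and at least one quantifier, $k\geq2$, and $\sigma$ contains a
predicate of positive arity.

\begin{theorem}[Main theorem]
  \label{thm:main}
  \begin{enumerate}
  \item The following problems are equivalent, and complete for the
    recursively enumerable sets, under polynomial-time many-one
    reductions:
    \begin{enumerate}
    \item provability in intuitionistic first-order logic;
    \item non-emptiness of nondeterministic Arcadian automata with two
      registers and store symbols of arity at most two;
    \item non-emptiness of arbitrary Arcadian automata;
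    \item provability in any fixed rich fragment, in particular in
      $\mathcal L_\forall$ or in $\mathcal L_\exists$.
    \end{enumerate}
  \item The reduction from (a) to (b) comes with a bijection between the
    normal proofs of a closed formula, up to $\alpha$-equivalence, and
    the accepting runs of its automaton. The bijection is computable in
    polynomial time in both directions.
  \item Provability is decidable in every fragment that is not rich.
    Emptiness is decidable for automata with one register and for
    automata with store symbols of arity at most one.
  \end{enumerate}
\end{theorem}
\begin{proof}
  Lemma~\ref{lem:proofs} gives part 2. After taking universal closures
  it also reduces (a) to (b), which is a special case of (c). The
  problem (c) is recursively enumerable, since accepting runs are
  finite. By Theorem~\ref{thm:tilings}(1), Lemmas~\ref{lem:forall}
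  and~\ref{lem:exists}, and soundness, every recursively enumerable set
  reduces to provability in $\mathcal L_\forall$ and to provability in
  $\mathcal L_\exists$. One of these two fragments embeds in any given
  rich fragment: replace $\pr P(Z)$ by $\pr R(Z,\ldots,Z)$ for some
  $\pr R\in\sigma$ of positive arity. This substitution is undone by
  substituting $\pr P(Z_1)$ for $\pr R(Z_1,\ldots,Z_j)$, so it preserves
  provability in both directions. Lastly, (d) is a special case of (a).
  This proves part 1.

  Consider a fragment that is not rich. If it lacks $\to$, then all its
  formulas are false in the one-world model in which all atoms are
  false, so none is provable. If it lacks quantifiers or predicates of
  positive arity, then its formulas are propositional up to vacuous
  quantifiers, and provability is decidable. There remains $k\leq1$. The
  substitutions above replace predicates of higher arity by unary ones.
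  A nullary $\pr p$ can be replaced by $\forall X.\pr p'(X)$ with
  $\pr p'$ fresh, which is again undone, up to equivalence, by a
  substitution. We are left with the monadic one-variable fragment. It
  coincides with the modal calculus MIPC by Bull \cite{Bull}, and MIPC
  is decidable as it has the finite model property \cite{Ono}. The
  statement about automata is Proposition~\ref{prop:decidable}.\qed
\end{proof}

The countermodels give two further consequences.

\begin{corollary}
  In each of $\mathcal L_\forall$ and $\mathcal L_\exists$, the provable
  formulas are recursively inseparable from the formulas refuted in a
  Kripke model with finitely many worlds and a finite constant domain.
\end{corollary}
\begin{proof}
  By Lemmas~\ref{lem:forall} and~\ref{lem:exists}, a recursive separating
  set would contradict Theorem~\ref{thm:tilings}(2).\qed
\end{proof}

\begin{corollary}
  Inhabitation in System~F is undecidable for closed types written with
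  $\to$, $\forall$ and two type variables.
\end{corollary}
\begin{proof}
  Read $\Phi_\forall$ as a type, with $\pr P(Z)$ standing for the type
  variable $Z$. A normal first-order proof of $\Phi_\forall$ uses only
  the rules for $\to$ and $\forall$, so it gives an inhabitant of this
  type. On the other hand, System~F is sound for full models, because
  every type denotes an upward closed set and the quantifiers range over
  all such sets. By Lemma~\ref{lem:forall} the type is inhabited iff
  $\mathcal T$ is unsolvable.\qed
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

The equivalence between intuitionistic first-order provability and
non-emptiness of Arcadian automata holds already for very small
instances of both. On the side of automata, two registers and binary
facts are necessary and sufficient, and universal branching can be
dropped. On the side of logic, implication, one quantifier, two
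variables and one predicate of positive arity are necessary and
sufficient.

Some questions remain. Our translation into automata preserves
individual proofs, whereas for the translations into
$\mathcal L_\forall$ and $\mathcal L_\exists$ we have shown only that
provability is preserved. We did not try to minimise the number of store
symbols. We also do not know whether inhabitation in System~F is
decidable for types written with a single type variable.

\end{document}
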